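# THE PERFORMANCE RATIO OF THE SIMPLE ROUTING SCHEME FOR VIRTUAL PRIVATE NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asymmetric *virtual private network design*, each terminal of an undirected network has bounds on the traffic it may send and receive. One has to fix a path for every ordered pair of terminals and buy, at minimum cost, enough capacity for all traffic within these bounds. The *simple routing scheme* sends everything through one best possible node. Eisenbrand, Grandoni, Oriolo, and Skutella proved that it costs at most $1+\rho$ times the optimum, where $\rho\ge 1$ is the ratio between the larger and the smaller of the total input and the total output. We ask what its true performance ratio is, and obtain the following results: (1) For $\rho\ge 3$ the ratio is exactly $(1+\rho)/2$. (2) For every $\rho\geq 1$ it lies between $(1+\rho)/2$ and $(1+\rho)/2+1/(8\rho)$, and it exceeds the former value if $\rho$ is below the golden ratio. In the NP-hard balanced case $\rho=1$, it lies between $(3+\sqrt2)/4>1.103$ and $9/8$. The best published guarantee that we know of for this case, by any polynomial-time algorithm, is 2. (3) If the optimum may adapt a fractional routing to the traffic, the ratio is exactly $2+\rho$.

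**Key words.** approximation algorithms, network design, hose model, $T$-joins

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with edge costs $c:E\to\mathbb R_{\ge0}$, and let each node $v$ have thresholds $b_{out}(v),b_{in}(v)\in\mathbb Z_{\ge0}$. A traffic-matrix is *valid* if each node $v$ sends at most $b_{out}(v)$ and receives at most $b_{in}(v)$. A solution to the *virtual private network design (VPND)* problem consists of one path for each ordered pair of nodes, together with capacities $u(e)$ which allow every valid traffic-matrix to be routed on these paths. The minimum of $\sum_e c(e)u(e)$ over all solutions is denoted by $OPT$. The model goes back to Fingerhut, Suri, and Turner [5] and to Duffield et al. [3].

Write $S=\sum_v b_{out}(v)$ and $R=\sum_v b_{in}(v)$. We may assume $R\ge S\ge 1$, and we set $\rho=R/S$. The instance is *balanced* if $\rho=1$. Let $\ell$ denote the shortest path distance in $G$. This paper is about the following well-known algorithm.

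ALGORITHM 1 (simple routing scheme).

(1) *Find a node $h$, the hub, which minimizes $\sum_v (b_{in}(v)+b_{out}(v))\,\ell(v,h)$.*

(2) *For each node $v$, add $b_{in}(v)+b_{out}(v)$ units of capacity on the path from $v$ to $h$ in a shortest path tree rooted at $h$. Route all traffic in this tree.*

We denote the cost of this solution by $ALG$. Eisenbrand, Grandoni, Oriolo, and Skutella [4] proved that $ALG\le(1+\rho)\,OPT$. Their key observation, derived from Hu's 2-commodity flow theorem [11], is that a network built for traffic from senders to receivers can also carry certain traffic among the senders and among the receivers.

The output of Algorithm 1 ignores the distinction between sending and receiving altogether. Its performance ratio therefore measures how much an optimal solution can save by exploiting this distinction. We ask what this ratio really is. For rational $\rho\ge1$, let
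$$\alpha(\rho)=\sup\{ALG/OPT \;:\; R/S=\rho,\ OPT>0\}.$$

**Simplifying assumptions.** As in [4], we replace the thresholds of each node $v$ by $b_{out}(v)$ *senders* and $b_{in}(v)$ *receivers* with unit thresholds, all located at $v$. They form the sets $\mathcal S$ and $\mathcal R$, and the members of $\mathcal T=\mathcal S\cup\mathcal R$ are the *terminals*. Where a node is expected, a terminal stands for its location. Thus
$$ALG=\min_{h\in V}\sum_{t\in\mathcal T}\ell(t,h).$$
We allow a separate simple path $P_{sr}$ for every sender $s$ and receiver $r$. This can only decrease $OPT$, so our upper bounds carry over to the original problem. The solutions in our examples do not use this freedom.

Multiplying all thresholds by a positive integer multiplies $ALG$ by this integer, and $OPT$ by at most this integer. We may therefore scale the thresholds when proving upper bounds.

**Contribution of this paper.** We show that $\alpha(\rho)$ is exactly half the bound of [4] when $\rho\ge3$, and exceeds half of it by at most $1/8$ otherwise. The table gives our bounds on the difference $\alpha(\rho)-(1+\rho)/2$.

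| Range | Lower bound | Upper bound |
|---|---|---|
| $\rho=1$ | $(\sqrt2-1)/4=0.1035\ldots$ | $1/8$ |
| $1<\rho<(1+\sqrt5)/2$ | positive | $1/(8\rho)$ |
| $(1+\sqrt5)/2<\rho<2$ | $0$ | $1/(8\rho)$ |
| $2\le\rho<3$ | $0$ | $27/(512\rho^3)<0.007$ |
| $\rho\ge3$ | $0$ | $0$ |

We do not determine the exact value of $\alpha(\rho)$ for $\rho<3$.

The analysis in [4] bounds $OPT$ by the lengths of matchings between terminals. We work with the optimal paths themselves. In section 2 we associate with each sender-receiver pair an odd set of nodes, which serves as the place where the two meet. By an inequality of Goyal, Olver, and Shepherd [7], such a set can stand in for a hub.

In section 3 we choose the hub by sampling meeting places, which gives the upper bounds for $\rho<3$. In particular, Algorithm 1 is a $9/8$-approximation algorithm for balanced VPND, and every balanced instance has a tree solution within $9/8$ of the optimum. The earlier bound for both statements was 2. The ratio stays below 2 for all $\rho\le2.99$, and thus improves on the guarantees of [4, 9, 13] throughout this range.

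In section 4 we remove the additive term for $\rho\ge3$. Here we sample from a maximum weight matching of senders and meeting places. The analysis rests on a new inequality between the three pairings of one sender and three meeting places. The lower bounds, all of which come from a cycle on four nodes, are proved in section 5.

In section 6 we show that fixed paths are essential for these results. If the optimum may choose a new fractional routing for each traffic-matrix, the ratio becomes exactly $2+\rho$, and the lower bound obtained in [4] from Hu's theorem can fail by a factor approaching 2.

**Related work.** For symmetric thresholds, Algorithm 1 finds the best tree solution [5, 10]. Goyal, Olver, and Shepherd [7], building on Grandoni et al. [8], proved that this solution is optimal.

For balanced thresholds, Italiano, Leonardi, and Oriolo [12] showed that Algorithm 1 again finds the best tree and has ratio at most 3. The ratio was lowered to 2 in [4]. Rothvoß and Sanità [13] proved that the balanced case is NP-hard. For general thresholds they showed that some tree solution costs at most $2\,OPT$, and they gave a $(2+\varepsilon\rho)$-approximation for each fixed $\varepsilon>0$. The best published ratio independent of $\rho$ that we know of is 2.80, due to Grandoni and Rothvoß [9].

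The gap between fixed and adaptive routing is studied in [6]. From there we take the idea of redistributing traffic inside an expander.

## 2. Meeting places of senders and receivers

This section collects two known tools and introduces the objects used in all our upper bounds on $\alpha(\rho)$. The first tool divides an optimal reservation among the terminals. König's theorem is used for this purpose in [9].

LEMMA 1 (cf. [9]). *After adding parallel copies of edges to $G$, there are pairwise disjoint edge sets $E_t$, $t\in\mathcal T$, with $\sum_{t}c(E_t)\le OPT$, such that $E_s\cup E_r$ contains a simple $s$-$r$ path $P_{sr}$ for all $s\in\mathcal S$ and $r\in\mathcal R$.*

*Proof.* Take an optimal solution and an edge $e$. The pairs $sr$ whose path uses $e$ form a bipartite graph. Each matching of this graph is a valid traffic-matrix and so has size at most $u(e)$. By König's theorem, the graph has a vertex cover with at most $u(e)$ terminals. For each terminal $t$ of the cover, put a private copy of $e$ into $E_t$. If the path of $sr$ uses $e$, then $s$ or $r$ owns a copy of $e$, and we move the path to that copy. □

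We keep these sets and paths fixed. The added copies do not change any distances.

For an edge set $F$, let $\partial F$ be the set of nodes of odd degree in $F$. Then $|\partial F|$ is even and $\partial(F\triangle F')=\partial F\triangle\partial F'$, where $\triangle$ denotes symmetric difference. A subset of $V$ is *odd* if its cardinality is odd. For odd sets $U$ and $U'$, define
$$\ell(U,U')=\min\{c(F)\;:\;\partial F=U\triangle U'\}.$$
The minimum exists since $G$ is connected. This function satisfies the triangle inequality, and on singletons it is the shortest path distance. We write $\ell(t,U)$ for $\ell(\{t\},U)$.

The second tool says that no odd set is a better hub than the best node. It is the $T$-join inequality at the heart of [7]. We include a proof for completeness.

LEMMA 2 (see [7]). *Every odd set $U$ satisfies $ALG\le\sum_{t\in\mathcal T}\ell(t,U)$.*

*Proof.* For each terminal $t$, choose $J_t$ with $\partial J_t=\{t\}\triangle U$ and $c(J_t)=\ell(t,U)$. Form a multigraph from the disjoint union of the sets $J_t$, a new node $o$, and one edge $ot$ for each terminal $t$. For $X\subseteq V$, let $d(X)$ be the number of its edges leaving $X$. Call $X$ *light* if $d(X)<|\mathcal T|$.

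If $|X\cap U|$ is odd, then $X$ is not light. Indeed, a terminal $t$ inside $X$ contributes the edge $ot$. For a terminal $t$ outside $X$, the number $|X\cap\partial J_t|$ is odd, so some edge of $J_t$ leaves $X$.

Suppose that the light sets cover $V$, and choose a covering family of light sets with minimum total cardinality. If two members $X,Y$ intersect, the inequality
$$d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)$$
shows that one of the differences, say $X\setminus Y$, is light. It could replace $X$, contrary to minimality. Hence the family is a partition of $V$. One of its members then contains an odd number of nodes of $U$, a contradiction.

Thus some node $h$ lies in no light set. By Menger's theorem there are $|\mathcal T|$ edge-disjoint paths from $o$ to $h$, and each edge $ot$ starts exactly one of them. Consequently $\sum_t\ell(t,h)\le\sum_t c(J_t)$. □

We now split each path according to ownership:
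$$A_{sr}=P_{sr}\cap E_s,\qquad B_{sr}=P_{sr}\cap E_r.$$
Since $\partial A_{sr}\triangle\partial B_{sr}=\{s\}\triangle\{r\}$, we can define the *meeting place* of $s$ and $r$ as the odd set
$$U_{sr}=\{s\}\triangle\partial A_{sr}=\{r\}\triangle\partial B_{sr}.\tag{1}$$
If $P_{sr}$ first uses edges of $s$ and then edges of $r$, the meeting place is the single node where the owner changes. In general, (1) gives
$$U_{sr}\triangle U_{sr'}=\partial(A_{sr}\triangle A_{sr'}),\qquad U_{sr}\triangle U_{s'r}=\partial(B_{sr}\triangle B_{s'r}).\tag{2}$$
So one can move between two meeting places of a terminal using only edges of that terminal.

## 3. The quality of the scheme for arbitrary thresholds

In this section we prove the following theorem.

THEOREM 1. *Every instance of VPND satisfies*
$$ALG\le\Big(\frac{1+\rho}{2}+\frac1{8\rho}\Big)OPT.$$
*If $\rho\ge2$, the term $1/(8\rho)$ can be replaced by $27/(512\rho^3)$.*

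In the symmetric case one averages over the paths leaving a single terminal [7, 8]. In our setting there are no paths between senders. We therefore sample terminals of both kinds. The receivers reach the hub by way of a random sender, and the senders reach it by way of random receivers.

*Proof.* Let $m\in\{1,3\}$. Choose a sender $s$ and receivers $r_1,\dots,r_m$ independently and uniformly at random. For every sender $s'$, put
$$A(s')=A_{s'r_1}\triangle\cdots\triangle A_{s'r_m},\qquad U(s')=U_{s'r_1}\triangle\cdots\triangle U_{s'r_m}.$$
As $m$ is odd, $U(s')=\{s'\}\triangle\partial A(s')$ is an odd set. We apply Lemma 2 to $U=U(s)$.

A receiver $r$ travels to $U$ through $U_{sr}$, and a sender $s'$ travels to $U$ through $U(s')$. By (1) and (2),
$$\ell(r,U)\le c(B_{sr})+c\big(A_{sr}\triangle A(s)\big),\tag{3}$$
$$\ell(s',U)\le c\big(A(s')\big)+\sum_{j=1}^m c(B_{s'r_j}\triangle B_{sr_j}).\tag{4}$$
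Sum (3) over all receivers and (4) over all senders. Let $\lambda(e)$ be the expected number of times an edge $e$ is counted on the right-hand sides. Then $ALG\le\sum_e\lambda(e)c(e)$, and only edges of the sets $E_t$ are counted. By Lemma 1 it suffices to bound $\lambda(e)$. There are two cases.

(A) *The edge $e$ belongs to a sender $t$.* Let $p$ be the fraction of receivers $r$ with $e\in A_{tr}$, and let $x=2p-1$. Among $k$ independent random receivers, an odd number have this property with probability $(1-(-x)^k)/2$.

In (4), the edge is counted only for $s'=t$, and then with probability $(1+x^m)/2$. In (3), it is counted only if $s=t$, which has probability $1/S$. Given this event, the expected number of receivers for which it is counted is $R(1-x^{m+1})/2$. Hence
$$\lambda(e)=\frac{1+x^m}2+\rho\,\frac{1-x^{m+1}}2=\frac{1+\rho}2+\frac{x^m(1-\rho x)}2 .$$
The last term is largest at $x=m/((m+1)\rho)$. Its value there is $1/(8\rho)$ for $m=1$ and $27/(512\rho^3)$ for $m=3$.

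(B) *The edge $e$ belongs to a receiver $t$.* Let $p$ be the fraction of senders $s'$ with $e\in B_{s't}$. In (3), the edge is counted only for $r=t$, and then with probability $p$. In the $j$th summand of (4), it is counted only if $r_j=t$, which has probability $1/R$. Given this event, the expected number of senders for which it is counted is $2p(1-p)S$. Hence
$$\lambda(e)=p+\frac{2m}{\rho}\,p(1-p).$$
For $m=1$ this is at most $3p-2p^2\le 9/8\le(1+\rho)/2+1/(8\rho)$. For $m=3$ and $\rho\ge2$ it is at most $4p-3p^2\le4/3<(1+\rho)/2$.

The two statements follow by taking $m=1$ and $m=3$, respectively. □

COROLLARY 1. *Algorithm 1 is a $9/8$-approximation algorithm for balanced VPND.*

The guarantee improves further if the two thresholds of each node are close to each other.

COROLLARY 2. *Let $0\le\varepsilon\le1$. If a balanced instance satisfies $|b_{in}(v)-b_{out}(v)|\le\varepsilon\,(b_{in}(v)+b_{out}(v))$ for all nodes $v$, then $ALG\le\frac{9}{9-\varepsilon}\,OPT$.*

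*Proof.* The case $\varepsilon=0$ is essentially the theorem of [7]. To derive it in our notation, let $W_t=\{t\}\triangle\partial E_t$. Passing through $U_{sr}$ gives
$$\ell(s,W_r)\le c(A_{sr})+c(E_r\setminus B_{sr}),\qquad \ell(r,W_s)\le c(B_{sr})+c(E_s\setminus A_{sr}).$$
Thus $\ell(s,W_r)+\ell(r,W_s)\le c(E_s)+c(E_r)$. Every node holds as many senders as receivers, so Lemma 2 shows that $\sum_s\ell(s,W_r)$ and $\sum_r\ell(r,W_s)$ are each at least $ALG/2$. Summing over all pairs $sr$ yields $S\cdot ALG\le S\cdot OPT$.

In general we may take the least admissible $\varepsilon$, which is rational, and assume $0<\varepsilon<1$. Let $b=b_{in}+b_{out}$. After scaling, we can select $(1-\varepsilon)b(v)/2$ senders and equally many receivers at each node $v$. They form an instance of the kind just treated, on which Algorithm 1 pays $(1-\varepsilon)ALG$. The other terminals, $\varepsilon b(v)$ at each node $v$, form a balanced instance on which it pays $\varepsilon\,ALG$. The sets $E_t$ of the terminals in either instance provide a solution to that instance. Therefore
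$$OPT\ge(1-\varepsilon)ALG+\tfrac89\,\varepsilon\,ALG.\qquad□$$

## 4. Removing the additive term

The additive term in Theorem 1 is caused by edges which a sender uses for somewhat more than half of the receivers. In this section we avoid it by pairing each sender with a receiver and bounding the cost of the two together.

THEOREM 2. *If $\rho\ge3$, then $ALG\le\frac{1+\rho}2\,OPT$.*

Four nodes of a tree can be paired in three ways. For at least two of these pairings the two connecting paths are edge-disjoint, a fact closely related to the four-point condition for tree metrics [2]. The next lemma extends the resulting length bound to meeting places, although these need not be single nodes.

LEMMA 3. *Let $s$ be a sender and let $r_1,r_2,r_3$ be distinct receivers. For $i=1,2,3$, let $F_i\subseteq E_{r_i}$ and $U_i=\{r_i\}\triangle\partial F_i$. For $\{i,j,k\}=\{1,2,3\}$, define*
$$L_i=\ell(s,U_i)+\ell(U_j,U_k).$$
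*If $L_1\ge\max\{L_2,L_3\}$, then*
$$\frac{L_2+L_3}2\le c(E_s)+c(E_{r_1})+c(E_{r_2})+c(E_{r_3}).$$

*Proof.* We build a tree, starting with the path $P_{sr_1}$. Follow $P_{sr_2}$ from $r_2$ until it first reaches the current tree, and add this subpath. Then do the same with $P_{sr_3}$. Let $Q_i$ be the path from $s$ to $r_i$ in the resulting tree. Note that $Q_1=P_{sr_1}$, and that no tree edge outside $Q_1$ belongs to $E_{r_1}$.

Put $J_i=Q_i\triangle F_i$. Then
$$\partial J_i=\{s\}\triangle U_i,\qquad \partial(J_i\triangle J_j)=U_i\triangle U_j.\tag{5}$$
The *type* of an edge $e$ is the set $\{i: e\in J_i\}$. We claim that the types $\{1,2\}$ and $\{1,3\}$ do not both occur.

Let $e$ have one of these types. Since $e\in J_1\subseteq E_s\cup E_{r_1}$, it lies in neither $F_2$ nor $F_3$. It therefore lies on $Q_2$ or $Q_3$ and is a tree edge. If $e$ were in $F_1$, it would be a tree edge in $E_{r_1}$ and thus lie on $Q_1$, contradicting $e\in Q_1\triangle F_1$. So $e$ lies in none of the sets $F_i$, and its type is $\{i:e\in Q_i\}$.

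If we root the tree at $s$, this type lists the receivers below $e$. For two tree edges, these lists are nested or disjoint. The claim follows.

The statement of the lemma is symmetric in the indices 2 and 3, so assume that type $\{1,2\}$ does not occur. By $L_3\le L_1$ and (5),
$$L_2+L_3\le L_1+L_2\le c(J_1)+c(J_2\triangle J_3)+c(J_2)+c(J_1\triangle J_3).$$
An edge of type $\{1\}$, $\{2\}$, $\{3\}$, $\{1,3\}$, $\{2,3\}$, or $\{1,2,3\}$ lies in exactly two of the four sets on the right. All these edges belong to $E_s\cup E_{r_1}\cup E_{r_2}\cup E_{r_3}$. □

*Proof of Theorem 2.* After scaling, $K=(R-S)/2$ is an integer. The assumption $\rho\ge3$ means that $K\ge S$. Let $s_0$ be a sender with minimum $c(E_{s_0})$, and write $U_r=U_{s_0r}$ for each receiver $r$.

Give a sender-receiver pair $sr$ the weight $\ell(s,U_r)$, and a pair of receivers $rr'$ the weight $\ell(U_r,U_{r'})$. Among the perfect matchings of $\mathcal T$ which contain no pair of two senders, let $M$ have maximum weight. It matches each sender $s$ with a receiver $M(s)$. The remaining $2K$ receivers form a set $\mathcal R'$ and are matched with each other.

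Choose $r^*\in\mathcal R'$ uniformly at random, and let $U=U_{r^*}$. By Lemma 2 and the triangle inequality,
$$ALG\le\sum_{r\in\mathcal R}\ell(r,U_r)+\sum_{r\in\mathcal R'}\mathbb E\big[\ell(U_r,U)\big]+\sum_{s\in\mathcal S}\mathbb E\big[\ell(s,U)+\ell(U_{M(s)},U)\big].\tag{6}$$
We bound the three sums in turn. By (1), the first is at most
$$\sum_{r\in\mathcal R}c(E_r).\tag{7}$$

For the second, (2) gives $\ell(U_r,U)\le c(A_{s_0r}\triangle A_{s_0r^*})$. Suppose that an edge of $E_{s_0}$ lies in $A_{s_0r}$ for a fraction $p$ of the receivers $r\in\mathcal R'$. In expectation it is then counted $2K\cdot2p(1-p)\le K$ times. By the choice of $s_0$, the second sum is at most
$$K\,c(E_{s_0})\le\frac KS\sum_{s\in\mathcal S}c(E_s).\tag{8}$$

For the third sum, fix a sender $s$ and let $r_1=M(s)$. Condition on the pair $r_2r_3\in M$ which contains $r^*$. We use the notation of Lemma 3 with $F_i=B_{s_0r_i}$, so that $U_i=U_{r_i}$. The conditional expectation of the summand is
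$$\tfrac12\big(\ell(s,U_2)+\ell(U_1,U_2)+\ell(s,U_3)+\ell(U_1,U_3)\big)=\tfrac12(L_2+L_3).$$
The pairs $sr_1$ and $r_2r_3$ have total weight $L_1$. They could be replaced in $M$ by either of the other two pairings of these four terminals, without pairing two senders. Hence $L_1\ge\max\{L_2,L_3\}$, and Lemma 3 applies.

Each receiver of $\mathcal R'$ belongs to the pair containing $r^*$ with probability $1/K$. The third sum is therefore at most
$$\sum_{s\in\mathcal S}c(E_s)+\sum_{r\in\mathcal R\setminus\mathcal R'}c(E_r)+\frac SK\sum_{r\in\mathcal R'}c(E_r).\tag{9}$$
Substituting (7)–(9) into (6) and using $S/K\le1$, we obtain
$$ALG\le\Big(1+\frac KS\Big)\sum_{s\in\mathcal S}c(E_s)+2\sum_{r\in\mathcal R}c(E_r).$$
Since $2\le1+K/S=(1+\rho)/2$, the theorem follows from Lemma 1. □

## 5. Lower bounds on the performance ratio

The following instances show that Theorem 2 is tight, and that its conclusion is false for small $\rho$.

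THEOREM 3. *For every rational $\rho\ge1$ and every $z\in[0,1]$,*
$$\alpha(\rho)\ge\frac{1+\rho}2+\frac{z\,(1+\rho-\rho^2-\rho z)}{2\,(1+(\rho-1)z+z^2)}.$$

*Proof.* By continuity we may assume that $z$ is rational. Let $\mu=(\rho-1+z)/2$, and note that $0\le\mu\le\rho-\mu$. Choose $S$ such that $S/2$, $\mu S$, and $\rho S$ are integers.

The graph is the cycle $x_1,y,x_2,w$. The two edges at $y$ cost $z$, and the two edges at $w$ cost 1. Place $S/2$ senders at each of $x_1$ and $x_2$, $\mu S$ receivers at $y$, and $(\rho-\mu)S$ receivers at $w$.

Route every sender-receiver pair on the edge joining it. Capacity $S/2$ suffices on the edges at $w$, and capacity $\mu S$ suffices on the edges at $y$. Hence $OPT\le(1+2\mu z)S$.

We have $\ell(x_1,x_2)=2z$ and $\ell(y,w)=1+z$. Divided by $S$, the costs of the hubs $w$, $x_i$, and $y$ are, respectively,
$$1+\mu(1+z),\qquad z+\mu z+(\rho-\mu),\qquad z+(\rho-\mu)(1+z).$$
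The first two are equal by the choice of $\mu$. The third is not smaller, since $\rho-\mu\ge\mu$. Thus
$$\frac{ALG}{OPT}\ge\frac{1+\mu(1+z)}{1+2\mu z}=\frac{1+\rho+\rho z+z^2}{2\,(1+(\rho-1)z+z^2)},$$
which equals the stated expression. □

COROLLARY 3. *We have $\alpha(\rho)\ge(1+\rho)/2$ for all rational $\rho\ge1$. Equality holds for $\rho\ge3$ and fails for $\rho<(1+\sqrt5)/2$. Moreover,*
$$\frac{3+\sqrt2}4\le\alpha(1)\le\frac98 .$$

*Proof.* Taking $z=0$ in Theorem 3 gives the first inequality, and Theorem 2 gives equality for $\rho\ge3$. If $\rho<(1+\sqrt5)/2$, then $1+\rho-\rho^2>0$, and a small positive $z$ gives strict inequality. For $\rho=1$, take $z=\sqrt2-1$ and use Corollary 1. □

For $\rho>1$, Algorithm 1 may reserve more capacity than its paths need. Discarding this excess does not affect the lower bounds. To see this, give each terminal its own copy of its node, pass to the metric closure, and add a small $\gamma>0$ to every edge cost. The shortest path tree is then a star in which every reserved unit is needed. The value $ALG$ does not decrease, and the increase in our upper bound on $OPT$ tends to zero with $\gamma$.

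## 6. Comparison with dynamic routing

Let $OPT_{dyn}$ be the minimum cost of a reservation in which every valid traffic-matrix can be routed as a fractional multicommodity flow, where the flow may depend on the matrix. Lemma 1 is not available for such reservations, and the answer to our question changes.

THEOREM 4. *For every rational $\rho\ge1$, the supremum of $ALG/OPT_{dyn}$ over the instances with $R/S=\rho$ and $OPT_{dyn}>0$ equals $2+\rho$.*

*Proof.* The upper bound is a standard averaging argument. Let $\bar\ell$ be the average distance between a sender and a receiver. Sending $1/R$ from each sender to each receiver is valid, so $OPT_{dyn}\ge S\bar\ell$. By the triangle inequality, the average distance between two senders is at most $2\bar\ell$. A random sender is therefore a hub of expected cost at most $(R+2S)\bar\ell\le(2+\rho)OPT_{dyn}$.

For the lower bound, fix an even integer $m$, and let $R$ tend to infinity through values for which $S=R/\rho$ is a multiple of $m$. For a suitable constant $d$ and all large $R$, there is a $d$-regular graph $H$ on $R$ nodes in which at least $\min\{|X|,R-|X|\}$ edges leave each node set $X$; see [1]. Place one receiver at each node of $H$, and give the edges of $H$ cost $\eta=1/\sqrt{\log R}$. Add nodes $x_1,\dots,x_m$ holding $S/m$ senders each, and join each $x_i$ to every receiver by an edge of cost 1.

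Reserve $S/(mR)$ units on each edge $x_ir$, and $m$ units on each edge of $H$. Consider a valid traffic-matrix. Let $a_{ir}\le1$ be the total traffic from $x_i$ to $r$, and let $\bar a_i\le S/(mR)$ be its average over all receivers. Send $\bar a_i$ along every edge at $x_i$.

The surpluses $\bar a_i-a_{ir}$ lie in $[-1,1]$ and sum to zero. Their total over any set $X$ is thus at most $\min\{|X|,R-|X|\}$. By the max-flow min-cut theorem, they can be redistributed in $H$ using one unit of capacity per edge. Doing this for each $i$ routes the whole matrix. Hence
$$OPT_{dyn}\le S+m\eta dR/2=(1+o(1))\,S.$$

A hub at $x_i$ costs $R+2S(1-1/m)$. Each receiver is at distance 2 from all but at most $d^{2/\eta+1}=o(R)$ receivers. A hub at a receiver therefore costs at least $S+2R-o(R)\ge R+2S-o(R)$. It follows that
$$ALG/OPT_{dyn}\ge2+\rho-2/m-o(1),$$
and $m$ can be chosen arbitrarily large. □

For balanced instances, Theorem 2 of [4] states that every matching of the terminals, bipartite or not, has length at most $OPT$. Consider the above instance with $\rho=1$. The senders can be matched in pairs at distance 2. So can the receivers, since each is at distance 2 from more than half of them. The resulting matching has length $2S=(2-o(1))\,OPT_{dyn}$.

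By Hu's theorem, a network with two senders and two receivers which can route both sender-receiver pairings can also route the third pairing [4, Corollary 1]. With many terminals, a network can route every sender-receiver pairing and still need almost twice its capacity for some other pairing.
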